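\documentclass[10pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\n}{\medskip\noindent}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\begin{center}
{\Large\bf A swimmer made of small discs or balls can approximate any rearrangement of a 2-$D$ or 3-$D$ Navier--Stokes fluid}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the swimming model of Cannarsa and Khapalov in a smooth bounded container in $\R^d$, $d=2,3$, with no-slip walls. The swimmer is a chain of $n\ge d+1$ equal discs or balls, and its only controls are the magnitudes of $2n-3$ internal forces. Fix a connected, relatively compact open set of nondegenerate configurations. We prove that a swimmer whose parts are small enough can reach any configuration of this set in arbitrarily short time, while bringing the flow map of the whole fluid arbitrarily close in $L^1$ to any prescribed measure-preserving transformation of the container. The size of the parts depends neither on the transformation nor on the accuracy. In 3-$D$ the approximation holds for all weak solutions and the exact arrival for at least one. The final velocity of the fluid is not controlled.
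\end{abstract}

\section{Problem formulation and main results.}

This paper asks how much of its surroundings a swimmer can control with finitely many internal forces. We use the model of Cannarsa and Khapalov \cite{CK}:
\begin{equation}\label{nse}
\left\{\begin{array}{ll}
u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad \mathrm{div}\,u=0 & \mbox{in } (0,T)\times\Omega,\\
u=0 & \mbox{on } (0,T)\times\partial\Omega,\\
u(0,\cdot)=u_0 & \mbox{in } \Omega,
\end{array}\right.
\end{equation}
\begin{equation}\label{ode}
\frac{dz_i}{dt}=\frac1{|S|}\int_{S(z_i(t))}u(t,x)\,dx,\quad i=1,\dots,n,\qquad z(0)=z^0 .
\end{equation}
Here $z=(z_1,\dots,z_n)$ is the configuration of the swimmer. Its $i$-th part is the set $S(z_i)$, with measure $|S|$ and characteristic function $\chi_i$. The parts are identified with the fluid in them, so fluid may cross their boundaries.

\begin{description}
\item[(H1)] {\em $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded connected domain with $C^\infty$ boundary, $n\ge d+1$, and $S(z_i)$ is the open ball of radius $r$ centered at $z_i$.}
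\end{description}

The forcing term is
\begin{equation}\label{force}
f(t,x)=\sum_{j=1}^{2n-3}v_j(t)\sum_{i=1}^nF^j_i(z(t))\,\chi_i(t,x),
\end{equation}
where $v=(v_1,\dots,v_{2n-3})$ is the control. The systems of forces $F^j\in(\R^d)^n$ are the $n-1$ {\em elastic} ones, $-E^{i,i+1}$, and the $n-2$ {\em rotational} ones, $R^2,\dots,R^{n-1}$. Their nonzero components are
$$
E^{kl}_k=z_k-z_l,\quad E^{kl}_l=z_l-z_k;\qquad
R^i_{i-1}=Ja,\quad R^i_{i+1}=-\frac{|a|^2}{|b|^2}Jb,\quad R^i_i=-R^i_{i-1}-R^i_{i+1}.
$$
Here $a=z_{i-1}-z_i$ and $b=z_{i+1}-z_i$. The map $J$ is the rotation by a right angle if $d=2$, and $Jx=(a\times b)\times x$ if $d=3$. Each system has zero resultant and zero torque. (For $d=3$ the formula in the arXiv version of \cite{CK} gives $R^i_{i+1}$ the opposite sign. We take the sign for which the torque vanishes.)

Let $\cZ$ be the set of {\em nondegenerate configurations}: the points $z_i$ are distinct, the links $[z_i,z_{i+1}]$ lie in $\Omega$, and, if $d=3$, the points are not coplanar and no three consecutive ones are collinear.

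\begin{description}
\item[(H2)] {\em $\cU$ is a nonempty connected open set whose closure is a compact subset of $\cZ$.}
\end{description}

We always take $r$ so small that for $z\in\overline\cU$ the closed parts are disjoint and lie in $\Omega$. Away from $\overline\cU$ we modify the $F^j$ to be smooth and compactly supported, and we extend $u$ by zero. The solutions in our theorems never leave $\cU$, so this convention does not affect them.

As in \cite{Temam}, $H$ and $V$ are the closures of the solenoidal test fields in $L^2$ and $H^1_0$, and $P_H$ is the orthogonal projection onto $H$. A {\em weak solution} is a pair $(u,z)$, with $u\in C_w([0,T];H)\cap L^2(0,T;V)$, which satisfies (\ref{nse}) against solenoidal test fields, (\ref{ode}), (\ref{force}), and the energy inequality on each interval $[0,t]$. For $u_0\in H$ and bounded $v$ the Galerkin method yields a weak solution. In 2-$D$ it is unique while it stays in $\cU$, see \cite{KCPF}.

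Let $\cM$ be the group of invertible measure-preserving maps of $\Omega$, modulo null sets, with the distance $\|g-h\|_1=\int_\Omega|g-h|\,dx$. It is a topological group, and $g_k\to g$ if and only if $\vp\circ g_k\to\vp\circ g$ in $L^1$ for all $\vp\in L^1(\Omega)$. By \cite{DL}, each weak solution has a flow map $\Phi_t\in\cM$: the particle which starts at $x$ is at $\Phi_t(x)$ at time $t$.

\begin{thm}[Simultaneous control of the swimmer and of the fluid particles]\label{main}
Assume (H1) and (H2). There is $r_0=r_0(\Omega,\cU)>0$ such that the following holds for every $r\in(0,r_0)$.

Let $\nu>0$, $z^0\in\cU$, and $u_0\in H$ if $d=2$, $u_0\in V$ if $d=3$. Let $T>0$ be such that the solution $(u^*,z^*)$ with zero controls satisfies $z^*([0,T])\subset\cU$ and, if $d=3$, is strong on $[0,T]$. Then for every $z^1\in\cU$, $g\in\cM$ and $\ve>0$ there is a control $v\in[L^\infty(0,T)]^{2n-3}$ for which every weak solution satisfies
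\begin{equation}\label{goal}
z([0,T])\subset\cU,\qquad |z(T)-z^1|<\ve,\qquad \|\Phi_T-g\|_1<\ve,
\end{equation}
and at least one weak solution (the only one if $d=2$) satisfies $z(T)=z^1$.
\end{thm}

The condition on $T$ holds for all small $T$, and for all $T$ if $u_0=0$. The radius is chosen before $g$ and $\ve$. Thus in the plane one fixed swimmer, with three discs and three scalar controls, approximates every rearrangement of the fluid.

If exact arrival is not required, the swimmer needs only upper bounds for the viscosity and the initial energy.

\begin{thm}[One control for all fluids]\label{uniform}
Assume (H1), (H2) and $0<r<r_0$. Given $z^0,z^1\in\cU$, $g\in\cM$ and $\ve,M>0$, there are $T_0>0$ and $\bar v\in[L^\infty(0,1)]^{2n-3}$ with the following property. For all $T\in(0,T_0]$, $\nu\in(0,M]$ and $u_0\in H$ with $\|u_0\|_H\le M$, every weak solution with the control $v(t)=T^{-2}\bar v(t/T)$ satisfies (\ref{goal}).
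\end{thm}

\begin{rem}[Scope of the results]
The energy inequality gives $|z(T)-z^0|\le C(T\|u_0\|_H+T^2\|v\|_\infty)$, so the order $T^{-2}$ cannot be improved when $\ve<|z^1-z^0|$. The bound $n\ge d+1$ cannot be lowered in general, see Example 7.3. We do not control $u(T)$, we do not estimate $r_0$ or the growth of $\bar v$ as $\ve\to0$, and we do not treat other shapes.
\end{rem}

The proofs rest on two mechanisms. First, if a stroke is run with a rapidly growing speed, the fluid has no memory of its past, and its velocity is close to a multiple of the projected force $P_Hf$. Second, the tangential component of $P_Hf$ jumps across the boundary of each part. During a small closed stroke a particle near this boundary is therefore displaced according to the times it spends on either side. The displacement is a Radon transform of the stroke, and by inverting it we obtain a rich family of motions of a thin layer of fluid. We then pass fluid through this layer and rearrange it slice by slice.

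Section 2 derives the limit system. Section 3 shows that it can steer the swimmer and leaves no portion of the fluid isolated. Section 4 finds a point where the Radon transform can be inverted, and Section 5 constructs the rearrangements near it. The theorems are proved in Section 6, and Section 7 gives examples.

\n{\bf Prior related results.} In \cite{CK} one part of the swimmer, or its center of mass, is shown to be locally controllable when certain averaged projections of the forces are independent. Global steering is left there as a remark, and the criterion does not yield self-propulsion for small identical discs \cite[Example 6.2]{CK}. See \cite{Kh10,Kh21} for the theory of this model, including global steering in a nonstationary Stokes fluid. For swimmers in stationary Stokes or potential flow, controllability was obtained by Lie brackets and analyticity in \cite{ADHLM,CM,LM}, and Lemma \ref{rank} follows that method. These works control the swimmer alone. The transport of fluid by moving bodies was studied in \cite{Darwin,TC}.

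Approximate Lagrangian controllability of a patch of fluid by boundary controls is due to Glass and Horsin for the Euler and Stokes equations \cite{GH1,GH2}. For the Navier--Stokes equations there are results with Navier conditions \cite{LSZ} and in finely perforated domains \cite{HLS}. Global controllability of the velocity with no-slip walls was proved recently in \cite{HLZ,LLWZ}, and \cite{HLZ} uses oscillating localized forces to create a prescribed drift throughout the domain. In all these papers the controls have infinitely many spatial degrees of freedom. With finitely many scalar controls, Nersesyan \cite{Ner} approximates both the velocity and the flow map on the 3-$D$ torus, using external forces given by Fourier modes, and \cite{BDP} controls the velocity on the torus by localized external forces. For finite families of smooth vector fields acting on volume-preserving diffeomorphisms see \cite{AK}. We know of no earlier work in which the internal forces of a swimmer control the flow map.

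\section{Accelerated strokes and the limit system}

Let $N_0$ be the fundamental solution of $-\Delta$. Let $N(x,y)$ be the symmetric Neumann function of $\Omega$, so that $-\Delta_xN=\delta_y-1/|\Omega|$ and $\partial_{\bf n}N=0$. Define the matrices $K$ and $K'$ by
$$
K(x,y)b=-\nabla_x(b\cdot\nabla_yN),\qquad K(x,y)=D^2N_0(x-y)+K'(x,y).
$$
Then $K'$ is smooth on $\overline\Omega\times\Omega$ and harmonic in each variable. For $F\in(\R^d)^n$ put
$$
Y_F(z,\cdot)=\frac d{d-1}P_H\Big(\sum_iF_i\chi_i\Big),\qquad X_{F,i}(z)=\frac1{|S|}\int_{S(z_i)}Y_F\,dx,\qquad \kappa=\frac{d\,|S|}{d-1},
$$
$$
U^i_F(x)=\sum_{j\ne i}K(x,z_j)F_j+K'(x,z_i)F_i .
$$
Near $z_i$ the field $U^i_F$ is the gradient of a harmonic function. It does not depend on $r$.

\begin{lem}\label{formulas}
Let $\theta=(x-z_i)/|x-z_i|$. Then $X_{F,i}=F_i+\kappa U^i_F(z_i)$, and
\begin{align}
Y_F&=F_i+\kappa U^i_F(x)&&\mbox{in } S(z_i),\label{in}\\
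Y_F&=\kappa\sum_jK(x,z_j)F_j=\frac{r^d(d\,\theta\otimes\theta-I)F_i}{(d-1)|x-z_i|^d}+\kappa U^i_F(x)&&\mbox{outside the parts}.\label{out}
\end{align}
\end{lem}

\n{\bf Proof.} We have $P_H(b\chi_j)=b\chi_j+D^2(N_0*\chi_j)b+\int_{S(z_j)}K'(\cdot,y)b\,dy$. The matrix $D^2(N_0*\chi_j)$ equals $-I/d$ in $S(z_j)$ and $|S|D^2N_0(x-z_j)$ outside. The rest is the mean value property. $\diamond$

\medskip
A {\em stroke} is a piecewise smooth function $a:[0,1]\to\R^{2n-3}$ together with a solution $z:[0,1]\to\cU$ of the first equation of the {\em limit system}
\begin{equation}\label{limit}
\dot z=X_F(z),\qquad \dot x=Y_F(z,x),\qquad F=\sum_ja_jF^j(z).
\end{equation}
Its {\em length} is $\int|a|$. Strokes can be reversed, and concatenated after a change of time.

The field $Y_F$, extended by zero, is bounded, solenoidal and of bounded variation. By \cite{Amb} its transport equation has unique bounded solutions, and the second equation in (\ref{limit}) has a flow in $\cM$. We call the time-one map the {\em flow of the stroke}. It moves each particle by at most a constant times the length. We shall use the usual stability property: if fields of strokes, or fields in $L^2(0,1;V)$, converge in $L^1((0,1)\times\Omega)$ to the field of a stroke, then their flows converge in $\cM$. Indeed, transported functions converge weakly by uniqueness, and then strongly because their $L^2$ norms are conserved.

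Given $a$ and parameters $\tau>0$, $\lambda\ge1$, $t_0\ge0$, let $v=0$ on $[0,t_0)$, and for $\sigma\in[0,1]$ put
\begin{equation}\label{accel}
\rho(\sigma)=\lambda e^{\sigma/\tau},\qquad t(\sigma)=t_0+\int_0^\sigma\frac{d\sigma'}{\rho(\sigma')},\qquad v(t(\sigma))=\frac d{d-1}\,\frac{\rho(\sigma)^2}{\tau}\,a(\sigma).
\end{equation}
Fast and strong controls are a standard tool in fluid control \cite{Coron}. Here their exponential growth acts as a large friction, and no inviscid limit is needed.

\begin{lem}[Accelerated strokes]\label{darcy}
Let $(a,z)$ be a stroke. Let $(u^k,z^k)$ be weak solutions for the controls (\ref{accel}) built from $a^k\to a$ (uniformly), $\tau_k\to0$, and any $\lambda_k\ge1$, $t_{0,k}\ge0$. Suppose that the viscosities and the norms $\|u^k(0)\|_H$ are bounded, and that $z^k(t_{0,k})\to z(0)$. Then $z^k(t(\cdot))\to z$ uniformly on $[0,1]$, and the flow of $u^k$ from $t(0)$ to $t(1)$ converges to the flow of the stroke.
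\end{lem}

\n{\bf Proof.} We omit the index $k$. Put $u(t(\sigma))=\rho(\sigma)w(\sigma)$ and $f=\tau^{-1}\rho^2\phi$. Then $\phi$ is uniformly bounded. In the time $\sigma$ the parts and the particles are carried by $w$, and
\begin{equation}\label{scaled}
\tau\big(w_\sigma+(w\cdot\nabla)w-\nu\rho^{-1}\Delta w\big)+w+\nabla q=\phi .
\end{equation}
The energy inequality gives
$$
\tfrac12\rho^2\|w\|_H^2\le I(\sigma):=\tfrac12\|u(0)\|_H^2+\tau^{-1}\int_0^\sigma\rho^2(\phi,w)\,d\sigma' .
$$
Hence $(\tau\rho^{-2}I)'=-2\rho^{-2}I+(\phi,w)\le-\|w\|_H^2+(\phi,w)$. Since $I\ge0$,
\begin{equation}\label{energy}
\int_0^1\|w\|_H^2\,d\sigma\le\frac\tau2\|u(0)\|_H^2+\int_0^1(\phi,w)\,d\sigma .
\end{equation}
So $w$ is bounded in $L^2(0,1;H)$ and the trajectories are bounded in $H^1(0,1)$. Along a subsequence the trajectories converge uniformly, $\phi\to\bar\phi$ in $L^2$, and $w\rightharpoonup\bar w$. Against a solenoidal test field the terms of (\ref{scaled}) with the factor $\tau$ tend to zero, so $\bar w=P_H\bar\phi$. Then (\ref{energy}) gives $\limsup\int\|w\|_H^2\le\int\|\bar w\|_H^2$, and the convergence is strong. The limit trajectory solves the first equation of (\ref{limit}), so it is $z$. The flows converge by stability. $\diamond$

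\medskip
Most of the paper is devoted to the following statement.

\begin{thm}[Controllability of the limit system]\label{kin}
Assume (H1) and (H2). There is $r_0(\Omega,\cU)>0$ such that for $0<r<r_0$ and all $z,z'\in\cU$ the flows of the strokes from $z$ to $z'$ are dense in $\cM$.
\end{thm}

\section{Lie brackets and invariant sets}

\subsection{Rank conditions}

For $z\in\cZ$ the $F^j(z)$ are linearly independent, as one sees by looking at the forces on $z_1,z_2,\dots$ in turn. Let $\cI(z)$ be their span. If $d=2$, a dimension count shows that $\cI(z)$ consists of all systems with zero resultant and torque. In both dimensions the same count for three consecutive parts shows that $E^{kl}$ is a smooth section of $\cI$ when $|k-l|\le2$. Any smooth section may be used in (\ref{limit}). We regard sections as vector fields in the variable $z$. They are tangent to the level sets of $c(z)=\sum_iz_i$.

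\begin{lem}\label{cat}
At each $z\in\cZ$ the sections of $\cI$ and their iterated brackets span the tangent space of the level set of $c$.
\end{lem}

\n{\bf Proof.} If $d=2$, then $\cI$ is the kernel of the form $\sum_iz_i\wedge dz_i$ on the level set. The differential of this form is symplectic on a space of dimension $2n-2\ge4$, so it does not vanish on a hyperplane.

If $d=3$, view $z$ as an $n\times3$ matrix. Then $E^{kl}(z)=pp^Tz$, where $p=e_k-e_l$ lies in the space $\R^n_0$ of vectors with zero sum. For $q=e_l-e_m$, $m\ne k$,
$$
[pp^T,[pp^T,qq^T]]=-2(pq^T+qp^T+pp^T).
$$
So $E^{kl}$ and $E^{lm}$ generate $E^{km}$, and the Lie algebra contains all the $E^{kl}$. These span the symmetric operators on $\R^n_0$, which generate all operators on $\R^n_0$. The claim follows because the centered matrix $z$ has rank 3. $\diamond$

\begin{lem}\label{rank}
Fix $\delta>0$. For all small $r$ and all $z\in\overline\cU$:
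\begin{itemize}
\item[(a)] the fields $X_F$, with $F$ a section of $\cI$, are bracket generating at $z$;
\item[(b)] the fields $(X_F,Y_F)$ are bracket generating at $(z,x)$ if $x\in\Omega$ and $|x-z_j|\ge\delta$ for all $j$;
\item[(c)] the same holds if $0<|x-z_i|\le r$ for some $i$, with $Y_F$ given by (\ref{in}).
\end{itemize}
\end{lem}

\n{\bf Proof. Step 1: Normal forms.} In case (c) write $x=z_i+r\varrho\theta$ and $y=(\varrho,\theta)\in[0,1]\times S^{d-1}$. Identify the velocity of $y$ with the vector $(\dot\varrho/\varrho)\theta+\dot\theta\in\R^d$. By (\ref{in}) it equals
$$
\kappa(\vartheta_F+O(r)),\qquad \vartheta_F=\nabla U^i_F(z_i)\theta .
$$

In case (b) put $W=-\sum_j\nabla_xN(\cdot,z_j)$ and $W_F=\sum_jK(\cdot,z_j)F_j$. These fields are tangent to $\partial\Omega$, $W_F$ is the derivative of $W$ in the direction $F$, and $Y_F=\kappa W_F$. Let $x$ be the image of $y$ under the time-$\kappa$ flow of $W$. Thus $x=y+\kappa W+\frac12\kappa^2(W\cdot\nabla)W+O(\kappa^3)$. Differentiating along (\ref{limit}), we find for $y\in\overline\Omega$ with all $|y-z_j|\ge\delta/2$ that
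$$
\dot y=\kappa^2(\vartheta_F+O(\kappa)),\qquad
\vartheta_F=\tfrac12\big((W\cdot\nabla)W_F-(W_F\cdot\nabla)W\big)-\sum_jK(y,z_j)U^j_F(z_j).
$$
This field is tangent to $\partial\Omega$. Near the wall we describe it by its tangential component and by $\dot\varrho/\varrho$, where $\varrho$ is now the distance from $y$ to $\partial\Omega$.

In both cases the components just introduced are smooth up to $\varrho=0$, this property is preserved by brackets, and the remainder estimates hold with all derivatives.

\n{\bf Step 2: The limit $r\to0$.} Use $c$ as one of the coordinates of $z$. We have $\dot c=\kappa\sum_jU^j_F(z_j)$. In each iterated bracket divide the $c$-component by $\kappa$, and the $y$-component by $\kappa$ in case (c) or by $\kappa^2$ in case (b). As $r\to0$, the result converges uniformly to the same bracket of the pairs
$$
(F,\Theta_F),\qquad \Theta_F=\Big(\sum_jU^j_F(z_j),\ \vartheta_F\Big),
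$$
computed with $y$ frozen by the rule $[(F,\Theta),(F',\Theta')]=([F,F'],F\Theta'-F'\Theta)$. In case (a) there is no $\vartheta_F$. By compactness it suffices to show that these limit brackets span at each $(z,y)$, including the points with $\varrho=0$.

By Lemma \ref{cat}, it is enough to prove that a covector $(e,p)$ is zero if it annihilates at $(z,y)$ the second entries of all brackets with zero first entry. Put $\omega(F)=(e,p)\cdot\Theta_F$. This is an analytic 1-form on the set of configurations of distinct points of $\Omega$ (distinct also from $y$ in case (b)).

Choose a link $[z_k,z_l]$, with $k=i$ in case (c), and an index $m$ such that $k,l,m$ are consecutive in some order. The sections $E=E^{kl}$ and $E'=E^{km}+E^{lm}$ commute. Hence the function
$$
\beta=E\,\omega(E')-E'\omega(E)
$$
vanishes at $z$, together with all its iterated derivatives along sections of $\cI$. By Lemma \ref{cat} and analyticity, $\beta=0$ on the connected component of $z$ in the level set of $c$.

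\n{\bf Step 3: Collision of two points.} We can contract the link $[z_k,z_l]$ to its midpoint without leaving $\Omega^n$ or changing $c$. The excluded coincidences have codimension $d\ge2$ and disconnect nothing. Therefore $\beta=0$ at configurations with
$$
z_k=\zeta+h/2,\qquad z_l=\zeta-h/2,\qquad b:=\zeta-z_m\ne0,
$$
where $\zeta$ ranges over a nonempty open set, $h\ne0$ is any small vector, and no other coincidence occurs as $h\to0$.

The part of $\omega(F)$ which is singular at $h=0$ is
$$
D^2N_0(h)[q(z_k),F_l]+D^2N_0(h)[q(z_l),F_k],
$$
plus $D^3N_0(h)[p,\theta,F_l]$ in case (c). Here $q=e$ in cases (a) and (c). In case (b), $q(\zeta)\cdot b'=e\cdot b'-p(K(\cdot,\zeta)b')$ for $b'\in\R^d$, where $p$ acts on the components of a field at $y$. We have $E_k=-E_l=h$, $E'_k=b+h/2$ and $E'_l=b-h/2$. The field $E$ is $2h\cdot\partial_h$, and $E'h=h$, so neither field raises the order of a singularity. Thus in case (c)
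$$
\beta=-2(d+1)D^3N_0(h)[p,\theta,b]+O(|h|^{-d}).
$$
A product of derivatives along nonzero real vectors cannot annihilate $N_0$ off the origin. Otherwise, by the Fourier transform, $|\xi|^2$ would divide a product of real linear forms. So $p=0$ in case (c). Now in all cases
$$
\beta=-4d\,D^2N_0(h)[q(\zeta),b]+O(|h|^{1-d}),
$$
whence $q=0$ on an open set. This settles (a) and (c).

\n{\bf Step 4: End of case (b).} The function $q$ is harmonic, so it vanishes on $\Omega\setminus\{y\}$. If $y\in\Omega$, the singularity of $K(y,\cdot)$ forces $p=0$, and then $e=0$.

Let $y\in\partial\Omega$, and split $p=(p',p'')$ according to the tangential component and $\dot\varrho/\varrho$. On the wall $\partial_\varrho^2N=1/|\Omega|-\Delta_{\partial\Omega}N$. Hence
$$
q(\zeta)=e+\nabla_\zeta\langle\mu,N(\cdot,\zeta)\rangle,\qquad
\langle\mu,\vp\rangle=p'\cdot\nabla_{\partial\Omega}\vp(y)-p''\Delta_{\partial\Omega}\vp(y).
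$$
The function $\langle\mu,N(\cdot,\zeta)\rangle$ is harmonic, and its Neumann datum is the distribution $\mu$ (see \cite[Ch.~2]{LiMa} for such data). So $q=0$ gives $\mu=-e\cdot{\bf n}$. A smooth function supported at a point is zero. Therefore $\mu=0$ and $e\cdot{\bf n}\equiv0$, that is, $p=0$ and $e=0$. $\diamond$

\medskip
By (a) and the Chow and ball-box theorems \cite[Ch.~2]{Mont}, any two points of $\cU$ are joined by a stroke. There is also an integer $L\ge1$ such that nearby points $z,z'$ are joined by a stroke of length $O(|z-z'|^{1/L})$, locally uniformly.

\subsection{Absence of invariant sets}

Let $\cB$ be an open ball with $\overline\cB\subset\cU$, such that no configuration in $\overline\cB$ has three consecutive collinear points. Let $\cG(z,z')$ be the set of flows of the strokes from $z$ to $z'$ which stay in $\cB$. A family of measurable sets $A_z\subset\Omega$, $z\in\cB$, is {\em invariant} if $\Psi A_z=A_{z'}$ for all $\Psi\in\cG(z,z')$. Sets are understood modulo null sets.

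\begin{lem}\label{erg}
For all small $r$, the only invariant families are $A_z\equiv\emptyset$ and $A_z\equiv\Omega$.
\end{lem}

\n{\bf Proof. Step 1.} Take $\delta>0$ so small that for $z\in\overline\cB$ the closed balls $\overline B_{2\delta}(z_i)$ are disjoint and lie in $\Omega$. Step 2 imposes one more condition on $\delta$, independent of $r$. Let $r<\delta$ be as in Lemma \ref{rank}.

Short strokes have flows close to the identity, so $z\mapsto\chi_{A_z}$ is continuous into $L^1$. The function $\chi_{A_z}(x)$ is annihilated, in the sense of distributions, by the fields $(X_F,Y_F)$ wherever they are smooth, and hence by their brackets. By Lemma \ref{rank} it is constant on the connected set where all $|x-z_j|>\delta$, and on each connected set $\{0<|x-z_i|<r\}$.

Passing to complements, we may assume that the first constant is zero. A short stroke cannot carry a particle from one of the balls $B_\delta(z_i)$ to another. So each family $A^i_z=A_z\cap B_\delta(z_i)$ is invariant. It either contains $S(z_i)$ for all $z$ or is disjoint from $S(z_i)$ for all $z$. Thus $A'_z=A^i_z\setminus S(z_i)$ has a constant measure $\mu$.

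\n{\bf Step 2.} Put $m(z)=\int_{A^i_z}(x-z_i)\,dx$. The functions $x-z_i$ and $Y_F-X_{F,i}$ have zero mean over $S(z_i)$. Therefore
$$
|m|\le\delta\mu,\qquad X_Fm=\int_{A'_z}(Y_F-X_{F,i})\,dx .
$$
The symmetric matrix which multiplies $F_i$ in (\ref{out}) is at most $\theta\otimes\theta$. So on $A'_z$
$$
-F_i\cdot(Y_F-X_{F,i})\ge|F_i|^2-(F_i\cdot\theta)^2-C\kappa .
$$
Let $F$ and $F'$ be the sections $E^{ik}$ joining $z_i$ to the other two points of a consecutive triple. The vectors $F_i$ and $F'_i$ are independent on $\overline\cB$. Hence for small $r$
$$
-F_i\cdot X_Fm-F'_i\cdot X_{F'}m\ge c_0\mu\quad\mbox{in }\cB .
$$
Multiply by a fixed nonnegative test function on $\cB$ with integral one, and integrate by parts. We get $c_0\mu\le C_0\delta\mu$, where $c_0,C_0>0$ do not depend on $r$ or $\delta$. We choose $\delta<c_0/C_0$. Then $\mu=0$.

\n{\bf Step 3.} It remains to exclude $A^i_z\equiv S(z_i)$. In that case no fluid crosses the sphere, so the fields $(X_F,Y_F)$ given by (\ref{in}) are tangent to the hypersurface $|x-z_i|=r$. This contradicts Lemma \ref{rank}(c). $\diamond$

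\section{Resolved points on the surface of the swimmer}

We now single out the first $d+1$ parts and the $2d-1$ sections $E^{kl}$ with $k<l\le d+1$ and $l-k\le2$. We identify $a\in\R^{2d-1}$ with the section $F=\sum a_{kl}E^{kl}$. Let $\Gamma$ be the disjoint union of the boundary spheres of these parts, and write its points as $s=(i,\theta)$, for $x=z_i+r\theta$. By Lemma \ref{formulas}, $Y_F$ is smooth up to $\Gamma$ from each side, and its normal component is continuous. The normal velocity of the fluid relative to the part, and the jump of $Y_F$ (inside minus outside), are
$$
\alpha_z(s)a=\kappa\,\theta\cdot\big(U^i_F(z_i+r\theta)-U^i_F(z_i)\big),\qquad
\gamma_z(s)a=\frac d{d-1}\big(F_i-(F_i\cdot\theta)\theta\big).
$$
We call the pair $(z,s)$ {\em resolved} if:
\begin{description}
\item[(R1)] {\em the covector $\alpha_z$ vanishes nowhere on $\Gamma$, the map $(s',k)\mapsto k\alpha_z(s')$ is an immersion at $(s,1)$, and $\alpha_z(s')$ is not parallel to $\alpha_z(s)$ for any $s'\ne s$;}
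\item[(R2)] {\em $\gamma_z(s)$ maps $\ker\alpha_z(s)$ onto $T_s\Gamma$.}
\end{description}
Condition (R1) is an analogue of the Bolker condition of integral geometry \cite{GS}. Since $\Gamma$ is compact, the resolved pairs form an open set.

\begin{lem}\label{resolved}
There are $z^\circ\in\cU$, with no three consecutive collinear points, and $s^\circ=(2,\theta^\circ)$ such that $(z^\circ,s^\circ)$ is resolved for all small $r$.
\end{lem}

\n{\bf Proof. Step 1: Conditions independent of $r$.} The matrix $M_ia=\nabla U^i_F(z_i)$ is symmetric and traceless. By Taylor's formula, in $C^1$ with respect to $\theta$,
$$
\alpha_z(i,\theta)=\kappa r\big(Q_i(\theta)+rC_i(\theta)+O(r^2)\big),\qquad Q_i(\theta)a=\theta\cdot(M_ia)\theta,
$$
where $C_i$ is a homogeneous cubic in $\theta$. Consider the following conditions on $(z,\theta)$:
\begin{itemize}
\item[(i)] each $M_i$, $i\le d+1$, maps onto the traceless symmetric matrices;
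\item[(ii)] $Q_2(\theta)$ is not parallel to any $Q_j(\theta')$ with $j\ne2$;
\item[(iii)] some $a^\circ$ satisfies $(M_2a^\circ)\theta=0$ and $C_2(\theta)a^\circ\ne0$, and, if $d=2$, also $|C_2(\theta^\perp)a^\circ|\ne|C_2(\theta)a^\circ|$;
\item[(iv)] $Q_2(\theta)E^{13}\ne0$, and $z_1,\dots,z_{d+1}$ are affinely independent.
\end{itemize}
We claim that they make $(z,(2,\theta))$ resolved for all small $r$. The sections attached to $z_2$ produce any force on this part, while $E^{13}$ produces none. So (iv) gives (R2). The map $(\theta,k)\mapsto k(\theta\otimes\theta-I/d)$ is a nonvanishing immersion for $k\ne0$. So (i) gives the first two requirements of (R1), together with injectivity in a neighborhood of $(s,1)$ which does not depend on $r$.

Suppose that $\alpha_z(j,\theta_r)=\lambda_r\alpha_z(2,\theta)$ with $(j,\theta_r)\ne(2,\theta)$ along a sequence $r\to0$. By (ii), $j=2$. By (i) and the local injectivity, a subsequence of $(\theta_r,\lambda_r)$ converges to $(-\theta,1)$ or, if $d=2$, possibly to $(\pm\theta^\perp,-1)$. In the first case the evenness of $Q_2$ and the immersion property give $|\theta_r+\theta|=O(r)$, so $Q_2(\theta_r)a^\circ=O(r^2)$. Applying both sides to $a^\circ$ and comparing the terms of order $r$, we get $-C_2(\theta)a^\circ=C_2(\theta)a^\circ$. In the second case $M_2a^\circ=0$, because this traceless symmetric $2\times2$ matrix is singular, and we get $\pm C_2(\theta^\perp)a^\circ=-C_2(\theta)a^\circ$. Both conclusions contradict (iii), and the claim is proved.

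\n{\bf Step 2: Reduction to a regular simplex.} Conditions (i)--(iv) together express the nonvanishing of an analytic function of $(z_1,\dots,z_{d+1},\theta)$. This is clear for (i) and (iv). Given (i), condition (iii) is a rank condition, with one more inequality on the line $\ker M_2$ if $d=2$. For $d=2$, condition (ii) says that $Q_2(\theta)$ does not vanish on the lines $\ker M_j$, $j\ne2$. For $d=3$ the $M_j$ are invertible, and (ii) says that the traceless symmetric matrices representing $Q_2(\theta)\circ M_j^{-1}$, $j\ne2$, have simple eigenvalues.

The set of $(d+1)$-tuples of distinct points of $\Omega$ is connected. So (i)--(iv) hold on a dense open set as soon as they hold once. For a very small regular simplex in $\Omega$ the contribution of $K'$ is negligible by homogeneity. It therefore suffices to verify them for a regular simplex with $K=D^2N_0$.

\n{\bf Step 3: 2-$D$ case.} Place the points at the cube roots of unity, with $z_2=1$. The available systems exert the force $a\zeta+b\bar\zeta$ at the vertex $\zeta$, where $a\in\R$ and $b\in\mathbb C$. Up to nonzero real constants, $Q$ and $C$ at the vertex $\zeta$ are the real parts of
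$$
\theta^2\sum_{z_j\ne\zeta}\frac{F_j}{(\zeta-z_j)^3}=\theta^2\,\frac{b\bar\zeta-a\zeta}3
\qquad\mbox{and}\qquad
\theta^3\sum_{z_j\ne\zeta}\frac{F_j}{(\zeta-z_j)^4}.
$$
This gives (i), and the kernel at $\zeta$ is $\{b=a\zeta^2\}$. Take $\theta=1$. Then $Q_2$ is a multiple of $\mathrm{Re}\,b-a$. It does not vanish on the other two kernels, nor on $E^{13}$, for which $b=-a$. For $a=b=1$ the second sum at $\zeta=1$ is $1/9$, so $C_2(\theta')a^\circ$ is a nonzero multiple of $\mathrm{Re}\,\theta'^3$. This proves (ii)--(iv).

\n{\bf Step 4: 3-$D$ case.} Take a regular tetrahedron with unit edges. At the vertex $j$ put $e_k=z_k-z_j$ and $y_k=e_k\cdot\theta$ for $k\ne j$. Expand $|x-z_k|^{-1}$ about $z_j$ in the Legendre polynomials $P_m$. Up to positive constants, $Q_j$ (for $m=2$) and $C_j$ (for $m=3$) are
\begin{equation}\label{legendre}
\sum_{k\ne j}\Big[(m+1)(F_k\cdot e_k)P_m(y_k)-P_m'(y_k)\big(F_k\cdot\theta-y_kF_k\cdot e_k\big)\Big].
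\end{equation}
We evaluate $Q_j$ on all six edges, including the unused $E^{14}$. Up to a common factor the values on $E^{jk}$ and on $E^{kl}$, where $k,l\ne j$, are
$$
q_{jk}=3y_k^2-|\theta|^2,\qquad q_{kl}=\tfrac12(y_k^2+y_l^2)+4y_ky_l-|\theta|^2,
$$
and $|\theta|^2=\frac32\sum y_k^2-\sum_{k<l}y_ky_l$. For $|\theta|=1$ this yields
\begin{equation}\label{rel}
7\sum_{k\ne j}q_{jk}=3\sum_{k<l,\ k,l\ne j}q_{kl},\qquad
(6q_{kl}-q_{jk}-q_{jl}+4)^2=64(1+q_{jk})(1+q_{jl}).
\end{equation}
The six forms and $|\theta|^2$ span all quadratic forms. So the six forms span the five-dimensional space of harmonic ones, and the first identity in (\ref{rel}) is their only linear relation. Any five of them are then a basis, which proves (i).

At the vertex 2 take $\theta$ along the axis of the tetrahedron, so that all $y_k=\sqrt{2/3}$. Then $q_{2k}=1$ and $q_{kl}=7/3$, which gives (iv). For
$$
a^\circ=18(E^{13}+E^{34})-23(E^{12}+E^{24})-38E^{23}
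$$
the quadratic form $Q_2a^\circ$ has zero gradient at $\theta$. Indeed, its derivatives in $y_1$ and $y_4$ are multiples of $90-138+48$, and its derivative in $y_3$ is a multiple of $180-228+48$. By (\ref{legendre}), the values of $C_2(\theta)$ on $E^{2k}$ and on $E^{kl}$ are in the ratio $4:25$. Since $25\cdot36-4\cdot84\ne0$, (iii) holds.

If (ii) failed, then at some vertex $j\ne2$, for some unit vector and some real $t$, we would have
$$
q_{12}=q_{23}=q_{24}=3t,\qquad q_{13}=q_{34}=7t .
$$
By symmetry we may take $j=1$ or $j=3$. In both cases the second identity in (\ref{rel}) with $\{j,k,l\}=\{1,2,3\}$ gives $80t^2+36t+3=0$. This polynomial is irreducible over $\mathbb Q$ and has two negative roots. If $j=3$, the first identity gives $q_{14}=101t/3$, and the second with $\{k,l\}=\{1,4\}$ gives $(188t+4)^2=64(1+7t)^2$. Then $t$ is rational, a contradiction. If $j=1$, we get $q_{14}=-31t/7$, and $\{k,l\}=\{2,4\}$ gives $(136t/7+4)^2=64(1+3t)(1-31t/7)$. This quadratic equation has rational coefficients and roots of opposite signs, so it shares no root with the irreducible one. This proves (ii). $\diamond$

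\medskip
From now on $\cB$ is a ball centered at $z^\circ$ as in Subsection 3.2. We choose $r_0$ so that Lemmas \ref{rank}(a), \ref{erg} and \ref{resolved} hold for $r<r_0$, and {\em we fix such an $r$}.

\section{Micromotions of the fluid near the surface}

\subsection{Control of a thin layer}

For $z$ near $z^\circ$ let $\ell(z,x)$ be a smooth function on $\overline\Omega$ which vanishes only on $\Gamma$ and equals $(|x-z_i|^d-r^d)/(dr^{d-1})$ near the $i$-th sphere, $i\le d+1$. In a fixed neighborhood of $\Gamma$, $(s,\ell)$ are coordinates and $dx=ds\,d\ell$, where $ds$ is surface measure.

Fix sequences $\ve\to0$ and $z_\ve\to z\in\cB$, with $z$ near $z^\circ$. Write $\alpha=\alpha_z$, $\gamma=\gamma_z$, and let $P$ be the open set of those $s$ for which $(z,s)$ is resolved. The stretched variable $\eta=\ell(z_\ve,x)/\ve$ identifies the neighborhood of $\Gamma$ with a growing portion of the cylinder $\cC=\Gamma\times\R$. A function or field $Z$ on $\cC$ thus defines $Z^\ve$ on $\Omega$, equal to zero off this neighborhood. A compactly supported measure-preserving map $h$ of $\cC$ likewise defines $h^\ve\in\cM$. We regard a vector field on $\cC$ as a function with values in $\R^d\times\R$, and call its first component {\em tangential}. Put
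$$
J_\ve(x)=\Big(x,\frac{\ell(z_\ve,x)}\ve\Big),\qquad \|\phi\|_\ve=\frac1\ve\int_\Omega|\phi|\,dx,\qquad D_\ve(g,h)=\|J_\ve\circ g-J_\ve\circ h\|_\ve .
$$
The distance $D_\ve$ on $\cM$ is right invariant, and $\|Z^\ve\|_\ve\le\|Z\|_{L^1(\cC)}$.

Call a vector field $Z\in L^1(\cC)$ {\em attainable} if there are $g_\ve\in\cG(z_\ve,z_\ve)$ such that
\begin{equation}\label{att}
\|J_\ve\circ g_\ve-J_\ve-\ve Z^\ve\|_\ve=o(\ve).
\end{equation}
If $D_\ve(g'_\ve,\id)\to0$, then $\|Z^\ve\circ g'_\ve-Z^\ve\|_\ve\to0$ for every $Z\in L^1(\cC)$, by approximation with test functions. Hence products and inverses of maps as in (\ref{att}) realize sums and negatives, and the attainable fields form an additive group. They are solenoidal, since for $\vp\in C_c^\infty(\cC)$
$$
0=\ve^{-2}\int_\Omega(\vp^\ve\circ g_\ve-\vp^\ve)\,dx\ \longrightarrow\ \int_\cC Z\cdot\nabla\vp .
$$
Let $\mathfrak g$ be the $L^1$-closure of the set of rational multiples of attainable fields. It is a closed linear space of solenoidal fields. Note that an integrable solenoidal field on $\cC$ is determined by its tangential component.

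\begin{lem}\label{radon}
The space $\mathfrak g$ contains every solenoidal field $Z\in C_c^\infty(P\times\R)$ with $\int_\R Z(s,\eta)\,d\eta=0$ for all $s$.
\end{lem}

\n{\bf Proof. Step 1: Small closed strokes.} A finite succession of constant controls in $\R^{2d-1}$ is the derivative of a polygonal path $\xi$ starting at $0$. Consider the group commutator $[\dots[[b,b'],b],\dots,b]$ of two constant controls, with $4L$ entries, possibly conjugated by a third constant control. Its path $\xi$ is closed. In any smooth driftless system the control $\ve\dot\xi$ produces a displacement $O(\ve^{4L})$. Apply this control at $z_\ve$, and return to $z_\ve$ by a stroke of length $O(\ve^4)$. Let $g_\ve\in\cG(z_\ve,z_\ve)$ be the resulting flow.

For a large constant $C$, the particles with $|\eta|>C$ do not meet $\Gamma$ under the control $\ve\dot\xi$. They obey a smooth system, so $g_\ve$ moves them by $O(\ve^4)$. They contribute $O(\ve^2)$ to $\|J_\ve\circ g_\ve-J_\ve\|_\ve$.

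Now take a particle which starts at $(s,\eta)$ with $|\eta|\le C$. Under a control $a$, the derivative of $\ell(z(t),x(t))$ is $\Lambda(z(t),x(t))a$. The covector $\Lambda$ is Lipschitz, smooth up to $\Gamma$ from each side, and equal on $\Gamma$ to the relative normal velocity. Hence the stretched coordinate of the particle at time $t$ tends to $\eta+\alpha(s)\xi(t)$. For almost every $(s,\eta)$ this function has finitely many zeros. It follows that $(x(t)-x(0))/\ve$ converges for every $t$. Since $\oint d\xi=0$, the limit at the final time is
\begin{equation}\label{transform}
w_\xi(s,\eta)=\gamma(s)\oint{\bf 1}_{\{\eta+\alpha(s)\xi<0\}}\,d\xi .
\end{equation}
Let $x_s$ be the point $s$ of $\Gamma$ in the configuration $z_\ve$. Using $\oint d\xi=0$ again, the total change of $\ell$ divided by $\ve^2$ is
$$
\oint\frac{\Lambda(z(t),x(t))-\Lambda(z_\ve,x_s)}\ve\,d\xi(t)+O(\ve^2).
$$
The integrand is bounded. It converges for almost every $t$, by the one-sided smoothness of $\Lambda$. Dominated convergence now gives (\ref{att}) for a bounded, compactly supported field $Z_\xi$ whose tangential component is $w_\xi$.

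\n{\bf Step 2: Fourier transform.} Taking the Fourier transform of (\ref{transform}) in $\eta$, we get
$$
\widehat w_\xi(s,k)=\frac ik\,\gamma(s)\oint e^{ik\alpha(s)\xi}\,d\xi,\qquad k\ne0 .
$$
Given $s\in P$ and $k\ne0$, choose $b$ with $k\alpha(s)b=\pi$ and $b'\in\ker\alpha(s)$. For the parallelogram $[b,b']$ the integral is $-2b'$, and each further commutator with $b$ multiplies it by $1-e^{i\pi}=2$. By (R2), the vectors $\widehat w_\xi(s,k)$ span the complexification of $T_s\Gamma$.

\n{\bf Step 3: Localization.} Conjugation by a constant control $b''$ translates the loop $\xi$ by $b''$. This replaces $w_\xi(s,\eta)$ by $w_\xi(s,\eta+\alpha(s)b'')$. The corresponding attainable field is therefore the pull-back of $Z_\xi$ by the shear $(s,\eta)\mapsto(s,\eta+\alpha(s)b'')$. It depends continuously on $b''$ in $L^1$ and has norm $O(1+|b''|)$. Integrating it against a real Schwartz function of $b''$, we obtain an element of $\mathfrak g$ whose tangential component has the Fourier transform
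$$
\phi(k\alpha(s))\,\widehat w_\xi(s,k).
$$
Here $\phi$ can be any test function on $(\R^{2d-1})^*$ with $\phi(-\,\cdot)=\overline\phi$.

By (R1), the map $(s,k)\mapsto k\alpha(s)$ is proper from $\Gamma\times(\R\setminus0)$ to $(\R^{2d-1})^*\setminus0$. At each point of $P\times(\R\setminus0)$ it is an immersion, and its value there has no other preimage. Hence every test function $\psi$ on $P\times(\R\setminus0)$ with $\psi(s,-k)=\overline{\psi(s,k)}$ has the form $\phi(k\alpha(s))$ on all of $\Gamma\times(\R\setminus0)$. By Step 2 and a partition of unity, $\mathfrak g$ contains every integrable solenoidal field whose tangential component has its Fourier transform in $C_c^\infty(P\times(\R\setminus0))$.

Finally, let $Z$ be as in the lemma. Apply the Fourier multiplier $\phi_0(k/R)-\phi_0(Rk)$, where $\phi_0$ is an even real test function equal to 1 near 0. The resulting fields are of the kind just described. They converge to $Z$ in $L^1$ as $R\to\infty$, because $\int Z\,d\eta=0$. $\diamond$

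\begin{lem}\label{layer}
Let $h$ be the time-one map of a field $Z$ as in Lemma \ref{radon}. More generally, let $h$ be an invertible measure-preserving map which is an $L^1$-limit of such maps, all supported in one compact set. Then there are $g_\ve\in\cG(z_\ve,z_\ve)$ with $D_\ve(g_\ve,h^\ve)\to0$.
\end{lem}

\n{\bf Proof.} Let $h_t$ be the flow of $Z$. For $0\le t\le1$ the maps $h_t^\ve$ are Lipschitz for the distance $|J_\ve(x)-J_\ve(x')|$, with a constant $C_Z$ independent of $\ve$. Also $\|J_\ve\circ h^\ve_t-J_\ve-tZ^\ve\|_\ve=O(t^2+\ve t)$.

Given $\beta>0$, choose an attainable $Z'$ and an integer $q\ge1$ with $\|Z'/q-Z\|_{L^1}<\beta$. Let $g_\ve$ realize $Z'$. Then $D_\ve(g_\ve,h^\ve_{q\ve})\le q\ve(\beta+o(1))$. For $m=\lfloor1/(q\ve)\rfloor$, a telescoping sum and right invariance give
$$
D_\ve(g_\ve^m,h^\ve_{mq\ve})\le C_Z\,m\,D_\ve(g_\ve,h^\ve_{q\ve})\le C_Z(\beta+o(1)).
$$
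Moreover $D_\ve(h^\ve_{mq\ve},h_1^\ve)\to0$. Since $\beta$ is arbitrary, the $D_\ve$-distance from $h_1^\ve$ to $\cG(z_\ve,z_\ve)$ tends to zero. This property passes to $L^1$-limits by the triangle inequality. $\diamond$

\subsection{Passing the fluid through the layer}

Choose $b\in\R^{2d-1}$ with $\alpha_{z^\circ}(s^\circ)b>0$. Let $z(t)$ and $\Psi_t$, $0\le t\le t_*$, be the trajectory and the flow generated by the constant control $b$ from $z^\circ$. If $t_*$ is small and $s$ is near $s^\circ$, then $z(t)\in\cB$, the pair $(z(t),s)$ is resolved, and the fluid leaves the second part through $s$ with the flux $\alpha_{z(t)}(s)b\,ds>0$.

Choose local coordinates $\sigma=\sigma_t(s)\in\R^{d-1}$, smooth in $t$, with $\sigma_t(s^\circ)=0$ and $d\sigma=\alpha_{z(t)}(s)b\,ds$. Give the label $(\sigma,t)$ to the particle which crosses $\Gamma$ at the point $\sigma$ at time $t$. For a small cube $Q$ about $0$, the labels in $Q\times[0,t_*]$ are smooth volume-preserving coordinates on a region $O_b\subset\overline{S(z^\circ_2)}$ of initial positions.

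Given a box $Q'\Subset Q$ and an interval $I\subset[0,t_*]$, we call a {\em box reflection} a map $\Pi\in\cM$ which acts on $Q'\times I$ by reflecting one coordinate of $\sigma$ about the center of $Q'$, and is the identity elsewhere. Let $\cG_z$ be the closure of the group $\cG(z,z)$ in $\cM$.

\begin{lem}\label{sweep}
Every box reflection belongs to $\cG_{z^\circ}$.
\end{lem}

\n{\bf Proof.} Let $\sigma_1$ be the reflected coordinate. Divide $I$ into consecutive intervals $[t_j,t_j+\ve]$, $j=1,\dots,m$. Let $\Pi_j$ be the corresponding box reflections, so that $\Pi=\Pi_m\cdots\Pi_1$. Put $\widetilde\Pi_j=\Psi_{t_j}\Pi_j\Psi_{t_j}^{-1}$.

\n{\bf Step 1: One slice.} We claim that there are $g_j\in\cG(z(t_j),z(t_j))$ such that
\begin{equation}\label{slice}
\max_jD_\ve(g_j,\widetilde\Pi_j)\to0\quad\mbox{as }\ve\to0,
\end{equation}
where $D_\ve$ refers to the configuration $z(t_j)$. By compactness it suffices to treat a sequence $j=j(\ve)$ with $t_j\to t$.

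On $\cC$ use the volume-preserving coordinates $\sigma=\sigma_t(s)$ and $\lambda=-\eta/(\alpha_{z(t)}(s)b)$. At time $t_j$ the particle labeled $(\sigma,t_j+\ve\lambda)$ has the coordinates $(\sigma,\lambda)+o(1)$. Hence $D_\ve(\widetilde\Pi_j,h^\ve)\to0$, where $h$ reflects $\sigma_1$ on $Q'\times[0,1]$ and is the identity elsewhere. We check that Lemma \ref{layer} applies to $h$.

The half-turn of a rectangle is an $L^1$-limit of time-one maps of smooth Hamiltonians supported in it (compare \cite{BG}). To see this, take a norm, smooth off the origin, whose unit ball nearly fills the rectangle. All orbits of its square have the same period, and the half-period map is $-\id$. It remains to rescale this Hamiltonian, flatten it near the center, and cut it off near the unit sphere.

Now divide the range $[0,1]$ of $\lambda$ into $2q$ equal intervals. In the $2q$ resulting rectangles of the $(\sigma_1,\lambda)$-plane use translates of such a Hamiltonian, with alternating signs. If $d=3$, multiply by a cutoff in $\sigma_2$. The total Hamiltonian $\mathcal H$ satisfies $\int\mathcal H\,d\lambda=0$. So for the field $\dot\sigma_1=\partial_\lambda\mathcal H$, $\dot\lambda=-\partial_{\sigma_1}\mathcal H$, the functions $\dot\sigma_1$, $\lambda\dot\sigma_1$ and $\dot\lambda$ have zero integral in $\lambda$. In the coordinates $(s,\eta)$ this gives $\int Z\,d\eta=0$. A half-turn in either direction reflects $\sigma_1$ and changes $\lambda$ by at most $1/(2q)$. These time-one maps therefore approximate $h$, and (\ref{slice}) follows.

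\n{\bf Step 2: Almost all particles cross $\Gamma$ transversally.} Along a trajectory of $\Psi_t$ the function $\ell$ has a Lipschitz derivative. If $\ell=\dot\ell=0$ at some time, then for every small $\beta$ we have $|\ell|\le C\beta^2$ during a time at least $\beta$. The set $\{|\ell|\le C\beta^2\}$ has space-time measure $O(\beta^2)$. Such trajectories thus start from a set of measure $O(\beta)$, hence from a null set.

Let $\Omega'$ be the set of starting points of the trajectories which meet $\Gamma$ only transversally on $[0,t_*]$, and hence finitely many times. It is open and has full measure. On $\Omega'$ the maps $\Psi_t$ are injective and locally bi-Lipschitz, uniformly in $t$.

\n{\bf Step 3: All slices together.} Put $\widehat g_j=\Psi_{t_j}^{-1}g_j\Psi_{t_j}\in\cG(z^\circ,z^\circ)$. Let $\vp$ be Lipschitz, compactly supported in $\Omega'$, and zero near the boundary of the region labeled $Q'\times I$. Such functions are dense in $L^1$. The functions $\vp\circ\Psi_t^{-1}$ and $\vp\circ\Pi\circ\Psi_t^{-1}$ are Lipschitz, uniformly in $t$. All the maps preserve measure, so a telescoping sum gives
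\begin{equation}\label{tele}
\|\vp\circ\widehat g_m\cdots\widehat g_1-\vp\circ\Pi\|_1\le\sum_j\|\psi_j\circ g_j-\psi_j\circ\widetilde\Pi_j\|_1,
\end{equation}
where $\psi_j=\vp\circ\Pi_m\cdots\Pi_{j+1}\circ\Psi_{t_j}^{-1}$.

Consider a labeled particle which is still inside the part at time $t_j$, at the point $x$. It crosses $\Gamma$ after a further time $-c_j(x)\ell(z(t_j),x)$. The functions $c_j$ can be extended to $\Omega$ so as to be uniformly Lipschitz and bounded above and below by positive constants. Thus
$$
\psi_j=\vp\circ\Psi_{t_j}^{-1}+{\bf 1}_{\{-c_j\eta>1\}}\,(\vp\circ\Pi-\vp)\circ\Psi_{t_j}^{-1}.
$$
Replace the indicator by the function of $-c_j\eta$ which rises linearly from 0 to 1 on $[1,1+\beta]$, where $0<\beta<1$. This changes $\psi_j$ by $O(\beta\ve)$ in $L^1$, and makes it $C/\beta$-Lipschitz for the distance $|J_\ve(x)-J_\ve(x')|$. The $j$-th term in (\ref{tele}) is therefore at most $C\ve\big(\beta+\beta^{-1}D_\ve(g_j,\widetilde\Pi_j)\big)$. There are $O(1/\ve)$ terms. Let $\ve\to0$, use (\ref{slice}), and then let $\beta\to0$. We obtain $\widehat g_m\cdots\widehat g_1\to\Pi$ in $\cM$. $\diamond$

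\section{Proofs of Theorems \ref{main}--\ref{kin}}

\subsection{Proof of Theorem \ref{kin}}

Every point of $\cU$ is joined to $z^\circ$ by a stroke. So it suffices to prove that $\cG_{z^\circ}=\cM$.

Call an involution $\iota\in\cM$ {\em divisible at $z$} if, for every $\iota$-invariant set, the map equal to $\iota$ on this set and to the identity elsewhere belongs to $\cG_z$. Let $\cA_z$ be the $\sigma$-algebra of sets invariant under all involutions divisible at $z$. Conjugation shows that $\Psi\cA_z=\cA_{z'}$ for $\Psi\in\cG(z,z')$.

\n{\bf Step 1: $\cA_{z^\circ}$ has an atom.} Box reflections are divisible at $z^\circ$. Indeed, the restriction of a box reflection to a symmetric pair of boxes is a product of two box reflections, and finite disjoint unions of such pairs approximate any invariant subset of its support.

Let $A\in\cA_{z^\circ}$. On $O_b$ the function $\chi_A$ is invariant under all box reflections, so it depends only on the label $t=t_b(x)$. We have $t_b=-c_b\ell$, where $c_b$ is smooth and equals $1/(\alpha_{z^\circ}b)$ on $\Gamma$. By the immersion property in (R1), there is $b'$ with $\alpha_{z^\circ}(s^\circ)b'>0$ such that $\alpha_{z^\circ}b'/\alpha_{z^\circ}b$ has a nonzero differential at $s^\circ$. Then
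$$
dt_b\wedge dt_{b'}=\ell\,d\ell\wedge(c_b\,dc_{b'}-c_{b'}\,dc_b)+O(\ell^2)\ne0
$$
at the interior points of the part close to $s^\circ$. Take a small coordinate box $O\subset O_b\cap O_{b'}$ in which $t_b$ and $t_{b'}$ are two of the coordinates. On $O$ the function $\chi_A$ depends only on $t_b$, and also only on $t_{b'}$. So it is constant. Since $O$ does not depend on $A$, it lies in an atom $A^\circ$ of $\cA_{z^\circ}$.

\n{\bf Step 2: $\cA_{z^\circ}$ is trivial.} Each $\cA_z$ has finitely many atoms of measure $|A^\circ|$, and the flows in $\cG(z,z')$ map those at $z$ bijectively onto those at $z'$. Let $A$ be such an atom at $z$. Its image under any sufficiently short stroke covers more than half of $A$. Hence all sufficiently short strokes from $z$ to a nearby $z'$ send $A$ to the same atom.

These local identifications agree with transport along any stroke which stays near $z$, because the stroke can be cut into short pieces. So the atoms of measure $|A^\circ|$ form a finite covering of $\cB$, and transport along a stroke is the lifting of its path. Since $\cB$ is simply connected, $A^\circ$ extends to an invariant family. By Lemma \ref{erg}, $A^\circ=\Omega$.

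\n{\bf Step 3: Conclusion.} We use the exhaustion argument from the theory of full groups \cite{Dye}. Let $A$ and $A'$ be disjoint sets of equal positive measure. By Step 2, some product $\iota_k\cdots\iota_1$ of involutions divisible at $z^\circ$ maps a subset of $A$ of positive measure into $A'$. Take $k$ minimal. Then for almost every $x$ in this subset the points $x,\iota_1x,\dots,\iota_k\cdots\iota_1x$ are distinct. So it contains a set $A_0$ of positive measure for which $A_0$ and the sets $A_j=\iota_jA_{j-1}$ are pairwise disjoint.

The restriction of $\iota_j$ to $A_{j-1}\cup A_j$ belongs to $\cG_{z^\circ}$. These restrictions act as adjacent transpositions, so a product of them exchanges $A_0$ and $A_k$ and fixes all other points. Take a maximal disjoint family of such exchanges between subsets of $A$ and $A'$. It is countable, it exhausts $A$ and $A'$, and its product converges in $\cM$. Thus $\cG_{z^\circ}$ contains an exchange of $A$ and $A'$ which fixes all other points.

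Consequently, any set can be mapped onto any other set of the same measure by an element of $\cG_{z^\circ}$ supported in their symmetric difference. Let $g\in\cM$, and partition $\Omega$ into finitely many sets $\Omega_j$ of diameter less than $\beta$. Treating them in turn, we find $h\in\cG_{z^\circ}$ with $h(g^{-1}\Omega_j)=\Omega_j$ for all $j$. Then $|h-g|\le\beta$ almost everywhere. Hence $g\in\cG_{z^\circ}$. $\diamond$

\subsection{Proof of Theorem \ref{uniform}}

By Theorem \ref{kin} there is a stroke from $z^0$ to $z^1$ whose flow is within $\ve/2$ of $g$. Use the controls (\ref{accel}) with $t_0=0$. By Lemma \ref{darcy} and an argument by contradiction, there is $\tau>0$ such that (\ref{goal}) holds with $T=t(1)$ for all $\lambda\ge1$, all $\nu\le M$, all $\|u_0\|_H\le M$ and all weak solutions. Put $T_0=\tau(1-e^{-1/\tau})$. Then $T=T_0/\lambda$, and (\ref{accel}) has the form $T^{-2}\bar v(t/T)$ with $\bar v$ independent of $\lambda$. $\diamond$

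\subsection{Proof of Theorem \ref{main}}

{\bf Step 1: A family of strokes.} By Lemma \ref{rank}(a) and the standard proof of Chow's theorem, some succession of $nd$ short constant controls from $z^1$ has an endpoint of full rank with respect to their amplitudes. Follow it by its reverse, and vary the amplitudes in the first half only. The inverse function theorem gives a continuous family of strokes from $z^1$ to $z^1+\mu$, where $\mu\in\R^{nd}$ and $|\mu|\le\beta$.

Precede all of them by one stroke from $z^*(T)$ to $z^1$. Call the resulting controls $a^\mu$ and their flows $\Psi^\mu$. Let $\Phi^*_t$ be the flow of $u^*$. By Theorem \ref{kin} we can choose the first stroke so that $\|\Psi^0\circ\Phi^*_T-g\|_1<\ve/2$. By stability we can decrease $\beta<\ve/2$ so that this holds for all $\Psi^\mu$.

\n{\bf Step 2: Approximation.} Let $v^\mu$ be the control (\ref{accel}) built from $a^\mu$, with $\lambda=1$ and $t_0=T-\tau(1-e^{-1/\tau})$. On $[0,t_0]$ every weak solution equals $(u^*,z^*)$, by uniqueness in 2-$D$ and weak--strong uniqueness in 3-$D$. As $\tau\to0$, we have $z^*(t_0)\to z^*(T)$ and $\Phi^*_{t_0}\to\Phi^*_T$. By Lemma \ref{darcy} and compactness in $\mu$, we can fix $\tau$ so that for every $|\mu|\le\beta$ every weak solution satisfies
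\begin{equation}\label{near}
z([0,T])\subset\cU,\qquad|z(T)-z^1-\mu|<\beta/2,\qquad\|\Phi_T-g\|_1<\ve .
\end{equation}
In particular, (\ref{goal}) holds for every $v^\mu$.

\n{\bf Step 3: Exact arrival.} Let $z^{k,\mu}$ be the trajectory for the control $v^\mu$ when (\ref{nse}) is replaced by its Galerkin approximation on the first $k$ Stokes eigenfunctions. It depends continuously on $\mu$. If $k\to\infty$ and $\mu_k\to\mu$, the energy estimate and the usual compactness argument \cite{Temam} give a subsequence which converges to a weak solution for $v^\mu$. The trajectories are uniformly Lipschitz, so they converge uniformly.

By (\ref{near}), it follows that for all large $k$ the continuous map $\mu\mapsto\mu+z^1-z^{k,\mu}(T)$ sends the ball $|\mu|\le\beta$ into itself. Brouwer's theorem gives $\mu_k$ with $z^{k,\mu_k}(T)=z^1$. Passing to the limit along a subsequence, we obtain a control $v^\mu$ and a weak solution with $z(T)=z^1$. $\diamond$

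\section{Illustrating examples}

In the first two examples the assumptions of Theorem \ref{main} are in force.

\n{\bf Example 7.1: Swimming without displacing the fluid.} Let $d=2$ and $g=\id$. A chain of three or more small identical discs can move exactly to any configuration in $\cU$, in particular to any translate of $z^0$ lying in $\cU$. This is the type of swimmer left undecided in \cite[Example 6.2]{CK}. At the moment of arrival, all fluid particles outside a set of arbitrarily small measure are arbitrarily close to their initial positions. If instead $g$ translates each $S(z^0_i)$ onto $S(z^1_i)$, each part arrives filled, up to a small error, with the fluid it started with.

\n{\bf Example 7.2: Delivery, mixing and unmixing.} Let $\vartheta_0,\vartheta_1\in L^1(\Omega)$ have the same distribution function, and let the concentration $\vartheta(t)=\vartheta_0\circ\Phi_t^{-1}$ be carried by the fluid. Matching the level sets of simple approximations gives $g\in\cM$ for which $\vartheta_0\circ g^{-1}$ is as close to $\vartheta_1$ as we wish. So the swimmer can make $\|\vartheta(T)-\vartheta_1\|_1$ arbitrarily small and finish at $z^0$. Up to a small error in measure, it can move a patch of pollutant onto any set of the same volume, spread it into a fine pattern, or gather a fine pattern into one patch. Since $\cU$ may be a small neighborhood of $z^0$ (with $r_0$ chosen accordingly), the swimmer need not travel to the fluid that it rearranges.

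\n{\bf Example 7.3: Why $d+1$ parts are needed.} Let $\Omega$ be symmetric about a hyperplane, let $u_0=0$, and let all $z^0_i$ lie in this hyperplane. While the points stay there, the force (\ref{force}) is symmetric. So for any control the Galerkin method in the class of symmetric fields gives a weak solution for which the swimmer stays in the hyperplane and no fluid crosses it. Then (\ref{goal}) fails for small $\ve$ when $g$ is the reflection in this hyperplane. Any configuration with $n\le d$ lies in a hyperplane, and so fails in a suitable container. The same example explains why coplanar configurations are excluded from $\cZ$ in 3-$D$.

\begin{thebibliography}{99}

\bibitem{AK} A. Agrachev, B. Kazandjian, Approximate controllability on the group of volume-preserving diffeomorphisms, arXiv:2601.16939.

\bibitem{ADHLM} F. Alouges, A. DeSimone, L. Heltai, A. Lefebvre, B. Merlet, Optimally swimming Stokesian robots, arXiv:1007.4920.

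\bibitem{Amb} L. Ambrosio, Transport equation and Cauchy problem for $BV$ vector fields, Invent. Math. 158 (2004), 227--260.

\bibitem{BG} Y. Brenier, W. Gangbo, $L^p$ approximation of maps by diffeomorphisms, Calc. Var. Partial Differential Equations 16 (2003), 147--164.

\bibitem{BDP} R. Buffe, A. Duca, H. Parada, Global approximate controllability for the Navier--Stokes equations with finite-dimensional localized forces, arXiv:2612.24546.

\bibitem{CK} P. Cannarsa, A. Khapalov, Micromotions and controllability of a swimming model in an incompressible fluid governed by 2-$D$ or 3-$D$ Navier--Stokes equations, arXiv:1510.03415.

\bibitem{CM} T. Chambrion, A. Munnier, Generic controllability of 3D swimmers in a perfect fluid, arXiv:1103.5163.

\bibitem{Coron} J.-M. Coron, On the controllability of the 2-D incompressible Navier--Stokes equations with the Navier slip boundary conditions, ESAIM Control Optim. Calc. Var. 1 (1996), 35--75.

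\bibitem{Darwin} C. Darwin, Note on hydrodynamics, Proc. Cambridge Philos. Soc. 49 (1953), 342--354.

\bibitem{DL} R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, Invent. Math. 98 (1989), 511--547.

\bibitem{Dye} H. A. Dye, On groups of measure preserving transformations. I, Amer. J. Math. 81 (1959), 119--159.

\bibitem{GH1} O. Glass, T. Horsin, Approximate Lagrangian controllability for the 2-D Euler equation. Application to the control of the shape of vortex patches, J. Math. Pures Appl. 93 (2010), 61--90.

\bibitem{GH2} O. Glass, T. Horsin, Lagrangian controllability at low Reynolds number, arXiv:1602.03045.

\bibitem{GS} V. Guillemin, S. Sternberg, {\em Geometric Asymptotics}, Amer. Math. Soc., 1977.

\bibitem{HLS} M. Higaki, J. Liao, F. Sueur, Lagrangian controllability in perforated domains, arXiv:2509.14913.

\bibitem{HLZ} F. Huang, Z. Liu, Y. Zhuo, Global controllability of the Navier--Stokes equations with no-slip walls, arXiv:2612.21185.

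\bibitem{Kh10} A. Khapalov, {\em Controllability of Partial Differential Equations Governed by Multiplicative Controls}, Lecture Notes in Math. 1995, Springer, 2010.

\bibitem{Kh21} A. Khapalov, {\em Bio-Mimetic Swimmers in Incompressible Fluids: Modeling, Well-Posedness, and Controllability}, Birkh\"auser, 2021.

\bibitem{KCPF} A. Khapalov, P. Cannarsa, F. S. Priuli, G. Floridia, Well-posedness of 2-D and 3-D swimming models in incompressible fluids governed by Navier--Stokes equations, J. Math. Anal. Appl. 429 (2015), 1059--1085.

\bibitem{LLWZ} J. Liao, Q. L\"u, Y. Wang, P. Zhang, Small time global controllability of Navier--Stokes equations, arXiv:2612.24492.

\bibitem{LSZ} J. Liao, F. Sueur, P. Zhang, Smooth controllability of the Navier--Stokes equation with Navier conditions. Application to Lagrangian controllability, arXiv:2004.04358.

\bibitem{LiMa} J.-L. Lions, E. Magenes, {\em Non-Homogeneous Boundary Value Problems and Applications}, Vol. I, Springer, 1972.

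\bibitem{LM} J. Loh\'eac, A. Munnier, Controllability of 3D low Reynolds swimmers, arXiv:1202.5923.

\bibitem{Mont} R. Montgomery, {\em A Tour of Subriemannian Geometries, Their Geodesics and Applications}, Amer. Math. Soc., 2002.

\bibitem{Ner} V. Nersesyan, Approximate controllability of Lagrangian trajectories of the 3D Navier--Stokes system by a finite-dimensional force, Nonlinearity 28 (2015), 825--848.

\bibitem{Temam} R. Temam, {\em Navier--Stokes Equations: Theory and Numerical Analysis}, North-Holland, 1984.

\bibitem{TC} J.-L. Thiffeault, S. Childress, Stirring by swimming bodies, arXiv:0911.5511.

\end{thebibliography}

\end{document}
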